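\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}
\newtheorem{Rule}{Rule}

\def\calC{\mathcal{C}}
\def\calD{\mathcal{D}}
\def\calL{\mathcal{L}}
\def\calO{\mathcal{O}}
\def\calP{\mathcal{P}}
\def\calZ{\mathcal{Z}}
\def\Nat{\mathbb{N}}
\def\CRM{\mathsf{CRM}}
\def\CRNM{\mathsf{CRNM}}
\def\srt{^{\downarrow}}
\def\lex{\le_{\mathrm{lex}}}

\begin{document}
\title{Obstructions and Templates: A Complete Taxonomy of Community Rules in Preference Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borgs, Chayes, Marple and Teng proposed eight axioms, later reduced to six, for rules that identify communities in a preference network. Their taxonomy theorem says that the rules obeying the axioms form a lattice, and it names the bottom and the top.

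We determine {\em every} element of this lattice, for both axiom systems. A rule obeys the axioms if and only if, for each community size $k$, it arises from the top rule by forbidding finitely many non-clique configurations in an explicit order. Equivalently, at each size it is generated by finitely many templates. Both descriptions are essentially unique. The lattice is a direct product of countable well-founded factors, one for each $k\ge 2$, and the ordinal length of the $k$th factor has leading term $\omega^{k^k-1}\cdot c_k$ for an explicit integer $c_k$. We also show that the rule previously named as the top of the eight-axiom lattice violates one of the eight axioms, and we find the correct top.

The classification implies that, for each fixed $k$, the communities of size $k$ of {\em any} rule obeying the axioms can be recognized in linear time. For the top rule, which remains coNP-complete, we give an algorithm that takes time $2^{k^2/4+O(k)}n$ on networks of size $n$. We show that an exponent $o(k^2)$ would yield a subexponential algorithm for Set Cover with large sets.
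\end{abstract}

\newpage

\section{Introduction: From the Extreme Rules to All Rules}

An axiomatic theory lists the properties that a reasonable definition should have, and then asks which definitions are left. For voting \cite{Arrow} and for clustering \cite{Kleinberg}, the best known answers are impossibility theorems. For network communities, Borgs, Chayes, Marple and Teng \cite{BCMT14,BCMT16} found that many definitions survive. Their main result, the taxonomy theorem, states that the surviving rules form a lattice under union and intersection, with the {\em Clique Rule} at the bottom and the {\em Comprehensive Rule} at the top. Two problems remain.
\begin{itemize}
\item {\bf Description of the interior}: A rule can lie between the two extremes and still violate the axioms. Which rules obey them?
\item {\bf Recognition of communities}: Membership is easy to test at the bottom of the lattice and coNP-complete at the top. What can be said about an arbitrary rule?
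\end{itemize}
In this paper we solve the first problem, and use the solution to settle the second for each fixed community size.

\subsection{Preference Networks and Community Rules}

We use the model of \cite{B3CT,BCMT14}. Write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $\Nat=\{0,1,\dots\}$. All individuals come from a fixed countably infinite set.

\begin{definition}[Networks and Rules]
A {\em preference network} $(V,\Pi)$ consists of a finite non-empty set $V$ and a {\em profile} $\Pi=(\pi_s)_{s\in V}$ of linear orders of $V$. We write $\pi_s(u)$ for the rank of $u$, and $u\succ_s v$ if $\pi_s(u)<\pi_s(v)$. A {\em community rule} $\calC$ assigns to every network a family $\calC(V,\Pi)$ of non-empty subsets of $V$, called its communities.
\end{definition}

When a set $S\subseteq V$ is under discussion, its elements are {\em members}, those of $V-S$ are {\em outsiders}, $k=|S|$ and $n=|V|$. The set is a {\em clique} if each member ranks all members above all outsiders.

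\subsection{Highlights of the Paper}

The original paper \cite{BCMT14} has eight axioms. Its conference version \cite{BCMT16} omits the two {\em coherence robustness} axioms. Zeng et al.\ \cite{Zeng} strengthened one of the remaining six to make it efficiently checkable, found the top and bottom of the resulting smaller lattice, and constructed a rule whose communities can be enumerated efficiently. To our knowledge, none of these lattices has been described beyond its extremes and particular families of examples. We treat the six axioms together with any subset of the other two, and call a rule {\em consistent} if it obeys the chosen system.

\subsubsection*{A complete taxonomy}

To a set $S$ we attach a {\em configuration}. It records how the members rank one another and, for each outsider, how many members that outsider beats in each member's ranking. We find the exact order in which accepting one configuration forces a rule to accept another. Our main result, Theorem~\ref{thm:main}, then gives two normal forms for all consistent rules. At each size, a consistent rule is described negatively by finitely many {\em obstructions} and positively by finitely many {\em templates}. These data can be chosen freely, and independently for different sizes.

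It follows that the lattice is a product of one factor for each size. Every chain in a factor is well-ordered, and Theorem~\ref{thm:length} determines, to leading order, how long such a chain can be.

Finiteness comes from Dickson's lemma \cite{Dickson}, and templates are modeled on the vectors with infinite entries of Karp and Miller \cite{KarpMiller}. Forbidden configurations are also a standard way to describe restricted preference domains; see \cite{ELP}.

\subsubsection*{The top of the lattice}

For six axioms we recover the taxonomy theorem of \cite{BCMT16}. For eight axioms the statement in \cite[Theorems 5 and 6]{BCMT14} needs a correction, because the Comprehensive Rule violates Coherence Robustness of Members on a network of three individuals. Theorem~\ref{thm:top} identifies the true top.

\subsubsection*{Complexity-theoretic results}

As in the work of Fellows and Langston \cite{FL}, finite obstruction sets give algorithms. For every consistent rule and every fixed $k$, communities of size $k$ are recognizable in time $O(n)$ (Theorem~\ref{thm:linear}).

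For the top rule we make the dependence on $k$ explicit (Theorem~\ref{thm:complexity}). This problem is related to testing the Pareto optimality of a committee \cite{ALM}, and a randomized fixed-parameter algorithm for it can also be derived from Marx's algorithm for intersecting linear matroids \cite{Marx}. Our algorithm is deterministic and takes time $2^{k^2/4+O(k)}n$. A reduction from Set Cover gives conditional evidence that the exponent must be quadratic.

\section{Consistent Rules: Axioms and Configurations}\label{sec:axioms}

In this section we recall the axioms and translate them into statements about one order.

\subsection{The Axioms}

Let $G,G'$ be disjoint non-empty sets of equal size. An individual $s$ {\em lexicographically prefers} $G'$ to $G$ if some bijection $f:G\to G'$ has $f(u)\succ_s u$ for all $u\in G$. Equivalently, for every $j$, her $j$th best element of $G'$ beats her $j$th best element of $G$ \cite[Proposition 1]{BCMT14}. For non-empty $W,G\subseteq S$, we say that $W$ {\em can replace} $G$ if there is one set $G'\subseteq V-S$ that every $s\in W$ lexicographically prefers to $G$.

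The following axioms for a rule $\calC$ are those of \cite{BCMT14}. In them, $S$ is any non-empty subset of $V$, and $\succ'$ refers to a second profile $\Pi'$.

\begin{axiom}[{\sf Group Stability (GS)}]
If $S$ is a community and $\emptyset\ne G\subsetneq S$, then $S-G$ cannot replace $G$.
\end{axiom}
\begin{axiom}[{\sf Self-Approval (SA)}]
If $S$ is a community, then $S$ cannot replace $S$.
\end{axiom}
\begin{axiom}[{\sf Anonymity (A)}]
For each permutation $\sigma$ of $V$, we have $S\in\calC(V,\Pi)$ if and only if $\sigma(S)\in\calC(V,\sigma(\Pi))$. Here $\sigma$ relabels both the owners and the entries of the rankings.
\end{axiom}
\begin{axiom}[{\sf Monotonicity (Mon)}]
Suppose that $u\succ'_s v$ implies $u\succ_s v$ for all $s,u\in S$ and $v\in V$. If $S\in\calC(V,\Pi')$, then $S\in\calC(V,\Pi)$.
\end{axiom}
\begin{axiom}[{\sf World Community (WC)}]
The set $V$ is always a community.
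\end{axiom}
\begin{axiom}[{\sf Embedding (Emb)}]
Let $\Pi'$ be a profile on $V'\subseteq V$ with $\pi'_s(u)=\pi_s(u)$ for all $s,u\in V'$. Then $\calC(V',\Pi')=\calC(V,\Pi)\cap 2^{V'}$.
\end{axiom}
\begin{axiom}[{\sf Coherence Robustness of Non-Members (CRNM)}]
Suppose that in $\Pi'$ all members order $V-S$ in the same way, and that $\pi_s(u)=\pi'_s(u)$ for all $s,u\in S$. If $S\in\calC(V,\Pi')$, then $S\in\calC(V,\Pi)$.
\end{axiom}
\begin{axiom}[{\sf Coherence Robustness of Members (CRM)}]
Suppose that in $\Pi'$ all members order $S$ in the same way, and that $\pi_s(v)=\pi'_s(v)$ for all $s\in S$ and $v\in V-S$. If $S\in\calC(V,\Pi')$, then $S\in\calC(V,\Pi)$.
\end{axiom}

For the rest of the paper, fix $R\subseteq\{\CRM,\CRNM\}$. A rule is {\em consistent} if it satisfies the first six axioms and those in $R$. The systems of \cite{BCMT14} and \cite{BCMT16} are the cases $R=\{\CRM,\CRNM\}$ and $R=\emptyset$.

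\subsection{Configurations}

For an outsider $v$ and a member $s$, let $t_v(s)$ be the number of members that $s$ ranks below $v$. This defines a vector $t_v\in[0:k]^S$.

\begin{definition}[Configurations]
A {\em configuration of size $k$} is a triple $X=(S,\rho,M)$. Here $S$ is a $k$-set, the {\em internal profile} $\rho=(\rho_s)_{s\in S}$ consists of linear orders of $S$, and $M$ is a finite multiset of {\em types}, that is, of non-zero vectors in $[0:k]^S$. We call $X$ a {\em clique} if $M$ is empty, and we call $\rho$ {\em unanimous} if all $\rho_s$ are equal.

The configuration of a set $S$ in a network is obtained by restricting the members' rankings to $S$ and collecting the non-zero vectors $t_v$.
\end{definition}

Every configuration occurs in some network: take one outsider for each element of $M$, and insert it in the prescribed gap of each $\rho_s$.

We compare types coordinatewise. For multisets of types, write $N\le M$ if there is an injection $\iota:N\to M$ with $t\le\iota(t)$ for all $t\in N$. Next, for $j\in[|N|]$, let $z_j(s)$ be the $j$th largest of the numbers $t(s)$, $t\in N$. Then $z_1\ge z_2\ge\cdots$, and the non-zero $z_j$ form the {\em sorted} multiset $N\srt$. Directly from the definition,
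\begin{equation}\label{eq:sort}
|N\srt|\le|N|,\qquad (N\srt)\srt=N\srt,\qquad N\le M\ \Longrightarrow\ N\srt\le M\srt .
\end{equation}
A bijection $\phi$ between member sets relabels internal profiles and types, and this commutes with sorting.

\begin{definition}[Forcing Order]\label{def:force}
Let $Y=(T,\tau,N)$ and $X=(S,\rho,M)$. We write $Y\preceq X$ if some bijection $\phi:T\to S$ satisfies both of the following.
\begin{enumerate}
\item[(a)] Either $\phi\tau=\rho$, or $\CRM\in R$ and $\rho$ is unanimous.
\item[(b)] Either $\phi N\le M$, or $\CRNM\in R$ and $(\phi N)\srt\le M$.
\end{enumerate}
A {\em down-set} is a set $\calD$ of configurations such that $Y\preceq X\in\calD$ implies $Y\in\calD$.
\end{definition}

\begin{proposition}
The relation $\preceq$ is reflexive and transitive, and the cliques form a down-set.
\end{proposition}
\begin{proof}
Reflexivity is clear. The last claim holds because $N\srt$ is empty only if $N$ is. For transitivity, relabel so that $(S,\tau,N)\preceq(S,\rho,M)\preceq(S,\rho',M')$ with both bijections equal to the identity.

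If $\CRM\in R$ and $\rho'$ is unanimous, then (a) holds for the outer pair. Otherwise $\rho=\rho'$, and then $\tau=\rho$ for the same reason. If $M\le M'$, then (b) follows by composing injections. Otherwise $\CRNM\in R$ and $M\srt\le M'$. By \eqref{eq:sort}, both $N\le M$ and $N\srt\le M$ imply $N\srt\le M\srt$, so $N\srt\le M'$.
\end{proof}

\subsection{Rules as Down-Sets}

The next lemma shows that an arbitrarily long sequence of applications of the axioms collapses to a single comparison.

\begin{lemma}[Representation Lemma]\label{lem:rep}
A rule $\calC$ satisfies {\sf A}, {\sf Mon}, {\sf Emb} and the axioms in $R$ if and only if there is a down-set $\calD$ such that the communities of $\calC$ are exactly the sets whose configurations lie in $\calD$. Such a rule satisfies {\sf WC} if and only if $\calD$ contains all cliques.
\end{lemma}
\begin{proof}
Suppose that $\calC$ is given by a down-set. Axiom {\sf A} holds because isomorphic configurations force each other. In {\sf Emb}, the individuals of $V-V'$ have zero vectors with respect to any $S\subseteq V'$, so $S$ has the same configuration in both networks. For the other axioms, let $(S,\rho,M)$ and $(S,\rho',M')$ be the configurations of $S$ under $\Pi$ and $\Pi'$. We check that $(S,\rho,M)\preceq(S,\rho',M')$.
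\begin{itemize}
\item The hypothesis of {\sf Mon} says exactly that $\rho=\rho'$ and $t_v\le t'_v$ for all outsiders $v$.
\item In {\sf CRM}, every outsider keeps its position in each member's ranking. So $M=M'$, and $\rho'$ is unanimous.
\item In {\sf CRNM}, we have $\rho=\rho'$, and for each $s$ the numbers $t'_v(s)$ are a rearrangement of the numbers $t_v(s)$. They are non-increasing along the common order of the outsiders, so $M'=M\srt$.
\end{itemize}

Conversely, suppose that $\calC$ satisfies the stated axioms.

{\em Step 1.} Let $S$ be a community with configuration $(S,\rho,M)$ in one network. Let $T$ have configuration $(T,\tau,N)$ in another, where $\phi\tau=\rho$ and $\phi N\le M$. We claim that $T$ is a community. By {\sf Emb}, we may append new individuals to the end of all rankings without changing the status or the configuration of $S$ or $T$. We may therefore assume that both networks have the same ground set $V$. Extend the injection given by $\phi N\le M$ to a bijection $\psi:V-T\to V-S$. The outsiders on which $\psi$ is newly defined have zero vectors. Hence, after the second network is relabeled by $\phi\cup\psi$, the set $S$ has internal profile $\rho$, and each outsider's vector is at most its vector in the first network. The claim follows from {\sf Mon} and {\sf A}.

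In particular, whether a set is a community depends only on its configuration. Let $\calD$ be the set of accepted configurations.

{\em Step 2.} If $\CRNM\in R$ and $(S,\rho,N\srt)\in\calD$, then $(S,\rho,N)\in\calD$. To see this, realize $(S,\rho,N)$ by a profile $\Pi$. In each member's ranking, refill the positions of the outsiders according to one fixed order. The resulting profile $\Pi'$ realizes $(S,\rho,N\srt)$, and {\sf CRNM} applies.

{\em Step 3.} If $\CRM\in R$, $\rho$ is unanimous and $(S,\rho,M)\in\calD$, then $(S,\tau,M)\in\calD$ for every internal profile $\tau$. Indeed, refill the positions of the members in the ranking of each $s$ according to $\tau_s$, and apply {\sf CRM}.

Now let $(T,\tau,N)\preceq(S,\rho,M)\in\calD$ by means of $\phi$. By (a) and Step~3, $(S,\phi\tau,M)\in\calD$. By (b) and Steps~1 and~2, $(S,\phi\tau,\phi N)\in\calD$. By Step~1, $(T,\tau,N)\in\calD$. So $\calD$ is a down-set.

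The last statement holds because the configurations of the sets $S=V$ are exactly the cliques.
\end{proof}

\section{Taxonomy of Consistent Rules}\label{sec:tax}

We first find the top of the lattice, then describe all of its elements, and finally measure its chains.

\subsection{The Most Comprehensive Rule}

Let the {\em height} $h_s(u)\in[k]$ be the position of the member $u$ in $\rho_s$, counted from the bottom. An outsider $v$ beats $u$ in the ranking of $s$ exactly when $t_v(s)\ge h_s(u)$. Hence $W$ can replace $G$ if and only if there is a submultiset $H\subseteq M$ of size $|G|$ such that, for all $s\in W$ and all $j\in[|G|]$,
\begin{equation}\label{eq:replace}
j\text{th largest of }(t(s))_{t\in H}\ \ge\ j\text{th largest of }(h_s(u))_{u\in G}.
\end{equation}
So this is a property of the configuration. Call a configuration {\em safe} if it passes the tests in {\sf GS} and {\sf SA}. The Comprehensive Rule $\calC_{comprehensive}$ of \cite{BCMT14} accepts exactly the safe configurations.

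\begin{proposition}\label{prop:counter}
$\calC_{comprehensive}$ violates {\sf CRM}.
\end{proposition}
\begin{proof}
Let $V=\{a,b,v\}$ and $S=\{a,b\}$. Listing each ranking from best to worst, set
\[
\pi'_a=[b\,v\,a],\quad \pi'_b=[b\,a\,v],\qquad\qquad \pi_a=[a\,v\,b],\quad \pi_b=[a\,b\,v].
\]
Under $\Pi'$, each member prefers the other to the only outsider, so $S$ is safe. The members agree on the order of $S$, and $v$ has the same ranks under $\Pi$. But under $\Pi$ the set $\{a\}$ can replace $\{b\}$.
\end{proof}

The gap in \cite{BCMT14} lies in the {\sf CRM} case of the Intersection Lemma. There a preference known for the members of $S-G$ is used for the members of $S-T$, where $T$ may differ from $G$. The right rule is the following.

\begin{Rule}[Robust Rule ($\calC_{robust}$)]
A set is a community if its configuration $(S,\rho,M)$ is safe and, in case $\rho$ is unanimous, the following also holds. For each $g\in[k-1]$, no set of $k-g$ members can replace the set $B_g$ of the last $g$ members in their common order.
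\end{Rule}

The point is that the $k-g$ members are allowed to include elements of $B_g$. Call a configuration $X$ {\em admissible} if every $Y\preceq X$ is safe, and let $\calC_{top}$ be the rule that accepts the admissible configurations.

\begin{theorem}[Taxonomy: The Top]\label{thm:top}
The consistent rules correspond bijectively to the down-sets that contain all cliques and consist of admissible configurations. The largest consistent rule is $\calC_{top}$, and
\[
\calC_{top}=\begin{cases}\calC_{comprehensive}&\text{if }\CRM\notin R,\\ \calC_{robust}&\text{if }\CRM\in R.\end{cases}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rep}, the consistent rules correspond to the down-sets of safe configurations that contain all cliques. Every element of such a down-set is admissible, and the admissible configurations themselves form such a down-set. It remains to identify them. We use the following observation.
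\begin{quote}
$(*)$ If $(S,\tau,M)$ is safe, and $N\le M$ or $N\srt\le M$, then $(S,\tau,N)$ is safe.
\end{quote}
Indeed, if $H\subseteq N$ satisfies \eqref{eq:replace}, then so do the $|H|$ largest elements of $N\srt$. Moreover, \eqref{eq:replace} is preserved when types are increased.

Let $X=(S,\rho,M)$. If $\CRM\notin R$ or $\rho$ is not unanimous, then $(*)$ shows that $X$ is admissible if and only if it is safe.

In the remaining case, $(*)$ shows that $X$ is admissible if and only if $(S,\tau,M)$ is safe for every $\tau$. Whether $S$ can replace $S$ does not depend on $\tau$, since the heights involved are always $1,\dots,k$. Suppose that $S-G$ can replace a $g$-set $G$ under some $\tau$. The sorted heights of $G$ are at least $1,\dots,g$, so $S-G$ can replace $B_g$ under $\rho$. Conversely, suppose that a set $W$ of $k-g$ members can replace $B_g$ under $\rho$. Let $\tau$ be a unanimous profile that puts $S-W$ last. Then $W$ can replace $S-W$ under $\tau$. Thus $X$ is admissible exactly when the Robust Rule accepts it.
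\end{proof}

\subsection{Obstructions and Templates}

Let $\calP_k$ be the set of admissible configurations of size $k$ that are not cliques. Let $\calL_k$ be the lattice of those subsets of $\calP_k$ that are closed downward within $\calP_k$. By {\sf SA}, $\calP_1$ is empty.

A {\em template} $Z$ is defined like a configuration, except that a type may have multiplicity $\infty$. For a configuration $Y$, the relation $Y\preceq Z$ is given by Definition~\ref{def:force}, and we put $\langle Z\rangle=\{Y:Y\preceq Z\}$. Let $Z[h]$ be the configuration obtained by lowering to $h$ all multiplicities that exceed $h$. An injection from $N$ or $N\srt$ uses at most $|N|$ elements, so
\begin{equation}\label{eq:trunc}
(T,\tau,N)\preceq Z\iff(T,\tau,N)\preceq Z[h]\qquad\text{whenever }|N|\le h .
\end{equation}
Thus $\langle Z\rangle$ is the increasing union of the down-sets $\langle Z[h]\rangle$.

We call $Z$ admissible if all $Z[h]$ are. The tests in Theorem~\ref{thm:top} involve at most $k$ outsiders at a time. So, for any $h\ge k$, a template or configuration $Z$ is admissible if and only if $Z[h]$ is.

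\begin{theorem}[Taxonomy: All Consistent Rules]\label{thm:main}
For a community rule $\calC$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\calC$ is consistent.
\item[(ii)] For every $k$ there is a finite set $\calO_k\subseteq\calP_k$ of {\em obstructions} with this property: a $k$-set with configuration $X$ is a community if and only if $X$ is admissible and no $Y\in\calO_k$ has $Y\preceq X$.
\item[(iii)] For every $k$ there is a finite set $\calZ_k$ of admissible non-clique templates of size $k$ with this property: a $k$-set with configuration $X$ is a community if and only if $X$ is a clique or $X\preceq Z$ for some $Z\in\calZ_k$.
\end{enumerate}
Once redundant elements are removed, $\calC$ determines the obstructions up to mutual forcing, and it determines the sets $\langle Z\rangle$, $Z\in\calZ_k$.

The lattice of consistent rules is isomorphic to $\prod_{k\ge2}\calL_k$. Each factor is countable and has no infinite descending chain.
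\end{theorem}
\begin{proof}
Both (ii) and (iii) describe a down-set of admissible configurations that contains all cliques. So each implies (i), by Theorem~\ref{thm:top}.

Assume (i), let $\calD$ be the down-set of $\calC$, and fix $k$. Up to isomorphism we may take $S=[k]$, which leaves finitely many internal profiles $\rho$. Identify a multiset of types with its vector of multiplicities in $\Nat^e$, where $e=(k+1)^k-1$. For fixed $\rho$, a coordinatewise inequality between these vectors implies the relation $\preceq$. Dickson's lemma \cite{Dickson} states that every subset of $\Nat^e$ has finitely many minimal elements. For each $\rho$, take the minimal elements of
\[
\{M:(S,\rho,M)\in\calP_k-\calD\},
\]
and let $\calO_k$ consist of all the resulting configurations. Every admissible configuration of size $k$ outside $\calD$ lies above an element of $\calO_k$. No element of $\calD$ does, since $\calD$ is a down-set. This proves (ii).

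Now choose $h\ge k$ such that every obstruction $(T,\tau,N)\in\calO_k$ has $|N|\le h$. By (ii) and \eqref{eq:trunc}, every configuration $X$ of size $k$ satisfies
\begin{equation}\label{eq:table}
X\in\calD\iff X[h]\in\calD .
\end{equation}
There are finitely many $X\in\calD\cap\calP_k$ on $[k]$ whose multiplicities are all at most $h$. For each of them, form a template $Z_X$ by changing every multiplicity equal to $h$ into $\infty$. For $h'\ge h$ we have $(Z_X[h'])[h]=X$, so $Z_X[h']\in\calD$ by \eqref{eq:table}. Hence $Z_X$ is admissible and $\langle Z_X\rangle\subseteq\calD$. On the other hand, every $X\in\calD\cap\calP_k$ on $[k]$ satisfies $X\preceq Z_{X[h]}$. This proves (iii).

An irredundant set of obstructions consists of pairwise incomparable elements whose upward closure in $\calP_k$ is $\calP_k-\calD$. It therefore consists of one representative of each class of $\preceq$-minimal elements of $\calP_k-\calD$. Next, let $\calZ_k$ and $\calZ'_k$ be irredundant sets of templates for $\calC$, and let $Z\in\calZ_k$. For some $Z'\in\calZ'_k$, the set $\langle Z'\rangle$ contains $Z[h]$ for infinitely many $h$, and hence contains $\langle Z\rangle$. In the same way, $\langle Z'\rangle\subseteq\langle Z''\rangle$ for some $Z''\in\calZ_k$. Irredundancy gives $Z''=Z$, so $\langle Z\rangle=\langle Z'\rangle$.

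Only configurations of equal size are related by $\preceq$. Hence $\calD\mapsto(\calD\cap\calP_k)_{k\ge2}$ is a bijection onto $\prod_{k\ge2}\calL_k$, and it preserves unions and intersections. Each factor is countable by (ii). Finally, the intersection of a decreasing sequence in $\calL_k$ lies in $\calL_k$, so it has finitely many obstructions. Some term of the sequence omits them all, and the sequence is constant from that term on.
\end{proof}

As an example, let $k=2$ and $\CRM\in R$. By Theorem~\ref{thm:top}, a pair that is not a clique is admissible exactly when each of its members ranks the other first in the whole network. Its configuration is then given by three numbers, the multiplicities of $(1,1)$, $(1,0)$ and $(0,1)$. On such pairs, every consistent rule is a finite combination of thresholds on these numbers. A rule that tolerates one outsider of type $(1,1)$ is forced to tolerate two outsiders of types $(1,0)$ and $(0,1)$ if and only if $\CRNM\in R$.

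\subsection{The Length of the Lattice}

By Theorem~\ref{thm:main}, every chain in $\calL_k$ is well-ordered by inclusion, so its length is an ordinal. For $k\ge2$, put
\[
d=k^k-1,\qquad c_k=\frac1k\sum_{j\mid k}\varphi(j)\,\bigl((k-1)!\bigr)^{k/j},
\]
where $\varphi$ is Euler's function. Thus $c_k$ counts the necklaces of $k$ beads in $(k-1)!$ colors, up to rotation.

\begin{theorem}[Taxonomy: Length of the Factors]\label{thm:length}
For $k\ge2$, the lattice $\calL_k$ has a chain of order type $\omega^d\cdot c_k$ and no chain of order type $\omega^d\cdot(c_k+1)$. In particular, each $\calL_k$ is infinite, and there are continuum many consistent rules.
\end{theorem}

For pairs the leading term is $\omega^3$, and for triples it is $\omega^{26}\cdot4$. In the proof we use the theorem of de Jongh and Parikh \cite{dJP} that the maximal order type of well-partial-orders turns disjoint unions into natural sums and products into natural products. We need only this consequence: if $Q$ is the disjoint union of $c$ copies of $\Nat^d$ and $c'$ copies of $\Nat^{d-1}$, each ordered coordinatewise, then every linear extension of a subset of $Q$ has order type at most $\omega^d\cdot c+\omega^{d-1}\cdot c'$.

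\begin{proof}
Call a type {\em low} if all its coordinates are at most $k-1$. There are $d$ low types, and the largest is $t^*=(k-1,\dots,k-1)$. Let $\sigma(s)$ be the first element of $\rho_s$, and call $\rho$ {\em cyclic} if $\sigma$ is a single $k$-cycle.

A cyclic profile can be labeled by $\mathbb Z_k$ so that $\sigma(s)=s+1$, and this labeling is unique up to rotation. Each $\rho_s$, translated by $-s$, is then one of the $(k-1)!$ orders that start with $1$. So there are $c_k$ cyclic profiles up to isomorphism. We record three facts.
\begin{enumerate}
\item[(F1)] {\em A safe configuration has at most $k(k-2)$ types that are not low, counted with multiplicity.} Otherwise, for some $s$ there are $k-1$ types with $t(s)=k$, and $\{s\}$ can replace $S-\{s\}$.
\item[(F2)] {\em If a safe configuration has at least $k-1$ copies of $t^*$, then $\rho$ is cyclic and all types are low.} If $\rho$ is not cyclic, then $\sigma$ has a cycle $W\ne S$, and $W$ can replace $S-W$ using copies of $t^*$. If some type has $t(s)=k$, then $\{s\}$ can replace $S-\{s\}$ using $t$ and $k-2$ copies of $t^*$.
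\item[(F3)] {\em If $\rho$ is cyclic and all types are low, then the configuration is admissible.} Here no outsider beats $\sigma(s)$ in the ranking of $s$. So if $W$ can replace $G$, then $\sigma(W)\cap G=\emptyset$. This is impossible for $W=G=S$. It is also impossible for $W=S-G$, since $\sigma$ preserves no non-empty proper subset. The configuration is therefore safe, and $\rho$ is not unanimous.
\end{enumerate}

{\em Upper bound.} Take one copy of $\Nat^d$ for each isomorphism class of cyclic profiles, with coordinates giving the multiplicities of the low types. Take one copy of $\Nat^{d-1}$ for each choice of a profile on $[k]$, of at most $k(k-2)$ types that are not low, and of a multiplicity at most $k-2$ for $t^*$. Its coordinates give the multiplicities of the other low types. Let $Q$ be the disjoint union of these finitely many copies. Each $q\in Q$ describes a configuration $X_q$, and $q\le q'$ implies $X_q\preceq X_{q'}$. By (F1) and (F2), every element of $\calP_k$ is isomorphic to some $X_q$.

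Suppose that $(\calD_\alpha)_{\alpha<\gamma}$ is strictly increasing in $\calL_k$, where $\gamma=\omega^d\cdot(c_k+1)$. Choose $q_\alpha$ with $X_{q_\alpha}\in\calD_{\alpha+1}-\calD_\alpha$. For $\alpha<\beta$ we cannot have $q_\beta\le q_\alpha$, since this would put $X_{q_\beta}$ in $\calD_{\alpha+1}\subseteq\calD_\beta$. So the indices define a linear extension of a subset of $Q$ of order type $\gamma$. This contradicts the bound quoted above.

{\em Lower bound.} List the low types so that larger types come before smaller ones. For a multiset $M$ of low types, let $\kappa(M)\in\Nat^d$ list its multiplicities in this order. We claim that, for multisets of low types,
\begin{equation}\label{eq:lex}
N\le M\ \text{ or }\ N\srt\le M\quad\Longrightarrow\quad\kappa(N)\lex\kappa(M).
\end{equation}
Initial segments of the list are closed upward. So if $N\le M$, then every prefix sum of $\kappa(N)$ is at most the same prefix sum of $\kappa(M)$, and $\kappa(N)\lex\kappa(M)$.

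It remains to show that $\kappa(N)\lex\kappa(N\srt)$. Pad $N\srt$ with zero vectors to size $|N|$, and cancel the elements it shares with $N$. Let $N_1$ and $N_2$ be what is left of $N$ and of the padded $N\srt$. If both are empty, we have equality. Otherwise, note that in each coordinate they have the same multiset of values, and that $N_2$ is a chain. Its largest element $t$ therefore dominates all of $N_1\cup N_2$. So $t$ is non-zero, and it is the first type in the list whose multiplicities in $N$ and $N\srt$ differ. It occurs more often in $N\srt$, which proves \eqref{eq:lex}.

Let $I$ be the set of strictly increasing vectors in $\Nat^d$. In the lexicographic order $I$ has type $\omega^d$, as the map $m\mapsto(m_1,m_2-m_1-1,\dots,m_d-m_{d-1}-1)$ shows. For $i\in[c_k]$ and $m\in I$, let $X_{i,m}$ have a fixed cyclic profile from the $i$th class and low types with multiplicities $m$. By (F3), $X_{i,m}\in\calP_k$.

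Suppose that $X_{i',m'}\preceq X_{i,m}$ by means of $\phi$. Cyclic profiles are not unanimous, so $i'=i$. The map $\phi$ permutes the low types, so it turns $m'$ into a rearrangement $m''$. As $m'$ is increasing, $m'\lex m''$. By \eqref{eq:lex}, $m''\lex m$. Thus $(i',m')\lex(i,m)$. Consequently, the elements of $\calL_k$ generated by the sets $\{X_{i',m'}:(i',m')\lex(i,m)\}$ increase strictly with $(i,m)$. They form a chain of order type $\omega^d\cdot c_k$.
\end{proof}

\section{Complexity of Consistent Rules}\label{sec:complexity}

\subsection{Complexity of an Arbitrary Rule}

A Helly-type {\em Small World} property was considered in \cite{BCMT14} for three particular rules. If the number of outsiders allowed in it may depend on the rule and on $k$, then such a property follows from the axioms.

\begin{theorem}\label{thm:linear}
Let $\calC$ be consistent and fix $k$.
\begin{enumerate}
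\item There is an $h$ such that a $k$-set $S$ is a community if and only if it is a community in the restriction of the network to $S\cup U$, for every set $U$ of at most $h$ outsiders.
\item Given the rankings of its members, one can decide in time $O(n)$ whether a $k$-set is a community.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $h$ as in \eqref{eq:table}. Deleting outsiders only deletes types, so a community remains one in each restriction. If $S$ is rejected, then its configuration is inadmissible or lies above an obstruction. In both cases at most $h$ outsiders witness this, and $S$ is rejected in the corresponding restriction.

For the second part, compute all vectors $t_v$ by one pass through each of the $k$ rankings, and count the types to obtain $X[h]$. By \eqref{eq:table}, the answer can then be read from a finite table.
\end{proof}

The table depends on $\calC$ and $k$, and in general it cannot be computed from $k$. This is unavoidable, since there are uncountably many consistent rules.

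\subsection{Complexity of the Top Rule}

For $\calC_{comprehensive}$, the first part of the next theorem is due to \cite{BCMT14}.

\begin{theorem}\label{thm:complexity}
Consider the problem of deciding whether $S\in\calC_{top}(V,\Pi)$.
\begin{enumerate}
\item It is {\sf coNP}-complete.
\item It can be solved deterministically in time $2^{k^2/4+O(k)}n$.
\item Suppose that it can be solved in time $2^{o(k^2)}n^{O(1)}$. Then, for every $\varepsilon>0$, Set Cover with $\ell$ elements and sets of size at most $\sqrt\ell$ has a randomized algorithm whose running time is $2^{\varepsilon\ell}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

Subexponential algorithms for Set Cover were recently found for small sets \cite{CMZ,KKN}, up to size $o(\log\ell)$ in \cite{CMZ}. The conclusion of part 3 would go much further, and would refute the randomized form of the Log-Set Cover Conjecture of Krauthgamer and Trabelsi \cite{KT}.

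Both hardness statements use the following lemma, whose padding is adapted from \cite[Lemma 2]{BCMT14}. A {\em perfect matching} in $E\subseteq[g]^q$ is a set of $g$ vectors of $E$ that, in each coordinate, take every value once.

\begin{lemma}\label{lem:gadget}
Given $E\subseteq[g]^q$, one can construct in time polynomial in $g$, $q$ and $|E|$ a network and a set $S$, with $k=g+2q$ and $n=k+|E|$, such that $\calC_{top}$ rejects $S$ if and only if $E$ has a perfect matching.
\end{lemma}
\begin{proof}
Let $S=G_0\cup W_0$, where $|G_0|=g$ and $W_0=\{w_i,w'_i:i\in[q]\}$. There is one outsider $v_x$ for each $x\in E$. The members of $G_0$ rank $G_0$ first, then $W_0$, then the outsiders. The members of $W_0$ rank $W_0$ first, and then interleave $G_0$ with the outsiders so that
\[
t_{v_x}(w_i)=x_i,\qquad t_{v_x}(w'_i)=g+1-x_i .
\]
The internal profile is not unanimous, so $S$ is accepted exactly when it is safe. No member prefers an outsider to an element of $W_0$, and no member of $G_0$ prefers an outsider to any member. Hence $S$ is unsafe if and only if $W_0$ can replace $G_0$.

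Consider $g$ vectors of $E$. By \eqref{eq:replace}, $w_i$ lexicographically prefers the corresponding outsiders to $G_0$ if and only if the $j$th smallest of their $i$th coordinates is at least $j$, for all $j$. For $w'_i$ the condition is that it is at most $j$, for all $j$. All these conditions together say that the vectors form a perfect matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
{\em Part 1.} By Theorem~\ref{thm:top}, rejection is certified by a triple $(W,G,G')$. Hardness follows from Lemma~\ref{lem:gadget} with $q=3$, since three-dimensional matching is {\sf NP}-complete \cite{Karp}.

{\em Part 2.} The case $k=1$ is trivial. For $k\ge2$ we may ignore {\sf SA}, as observed in \cite[Theorem 4]{Zeng}: if $S$ can replace $S$, then $\{s\}$ can replace $S-\{s\}$. By Theorem~\ref{thm:top}, it is then enough to decide whether $W$ can replace $G$ for at most $2^{k+1}$ pairs, each with $|W|+|G|=k$.

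We use the greedy rule familiar from parking functions \cite{KW}. Present $|G|$ outsiders to a member $s$ in any order. She matches each of them to her best unmatched element of $G$ that it beats. This succeeds whenever she lexicographically prefers these outsiders to $G$. Indeed, suppose that a valid matching agrees with her choices so far and sends the next outsider to $u$, while she chooses $u^*\succ_s u$. The later outsider matched to $u^*$ also beats $u$, so the two assignments can be exchanged.

Now scan all outsiders once, and maintain a set of reachable states. A state is a tuple $(F_s)_{s\in W}$, where $F_s\subseteq G$ is the set still unmatched for $s$. The initial state has $F_s=G$ for all $s$. When $v$ is read, all old states are kept. In addition, an old state produces a new one if, for each $s\in W$, she ranks $v$ above some element of $F_s$. The new state is obtained by deleting the best such element from each $F_s$. By the previous paragraph, $W$ can replace $G$ if and only if the state with all $F_s$ empty is reached. There are at most $2^{|W||G|}\le2^{k^2/4}$ states, and each transition takes time polynomial in $k$.

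{\em Part 3.} We are given a family of sets whose union is an $\ell$-set $U$, and must decide whether at most $p$ of them cover $U$. For $B\subseteq U$, let $\mathrm{cost}(B)$ be the least number of sets that cover $B$. Put $b=\lceil\sqrt\ell\,\rceil$, $g=b+1$ and $q=Kb$, where $K\ge3$ is an integer constant with $(1-2/K)^{-1}\le2^{\varepsilon/2}$.

As in color-coding \cite{AYZ}, choose a uniformly random map $r:U\to[q]$. Abandon the trial if some fiber has more than $g$ elements. Otherwise, place the elements of $r^{-1}(i)$ in distinct cells of row $i$ of the grid $[q]\times[g]$. For $x\in[g]^q$, let $B(x)$ be the set of elements in the cells $(i,x_i)$. Since $|B(x)|\le q$, its cost is computed by dynamic programming over subsets in time $2^q$ times a polynomial. For every $(p_1,\dots,p_g)\in[0:\ell]^g$ with sum at most $p$, apply Lemma~\ref{lem:gadget} and the assumed algorithm to
\[
E=\{(x,j)\in[g]^{q+1}:\mathrm{cost}(B(x))\le p_j\}.
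\]
Here $k=O(\sqrt\ell)$, while $n$ and the number of calls are $2^{O(\sqrt\ell\log\ell)}$. So a trial takes time $2^{o(\ell)}$ times a polynomial. A perfect matching uses every cell and every $j$ once, and therefore gives a cover by at most $p$ sets.

Conversely, suppose that such a cover exists, and shrink its sets to a partition of $U$. Merge the parts greedily into blocks, closing a block as soon as it has at least $b$ elements. After adding empty blocks if needed, we obtain a partition $U_1,\dots,U_g$ with $|U_j|<2b$ and $\sum_j\mathrm{cost}(U_j)\le p$. With probability at least $(1-2b/q)^\ell\ge2^{-\varepsilon\ell/2}$, the map $r$ is injective on every block. In that case a row with $a$ elements has $a\le g$, and exactly $g-a$ blocks miss it. Give each of these blocks a different empty cell of the row. Every block now has one cell in each row, and we obtain a perfect matching for the choice $p_j=\mathrm{cost}(U_j)$. Hence $O(2^{\varepsilon\ell/2})$ trials succeed with constant probability.
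\end{proof}

Following \cite{BCMT14}, call a rule {\em constructive} if its communities can be recognized in polynomial time. One might hope for a most comprehensive constructive rule. The product structure rules this out.

\begin{corollary}
If ${\sf P}\ne{\sf NP}$, then every constructive consistent rule is properly contained in another constructive consistent rule.
\end{corollary}
\begin{proof}
By part 1 of Theorem~\ref{thm:complexity}, the given rule differs from $\calC_{top}$ at some size $k$. Use $\calC_{top}$ at this size and the given rule at all other sizes. The new rule is consistent by Theorem~\ref{thm:main}, and constructive by part 2 of Theorem~\ref{thm:complexity}.
\end{proof}

\subsection{Complexity of Inference from the Axioms}

Let $X$ be admissible. By Theorem~\ref{thm:top}, the smallest consistent rule that accepts $X$ accepts just the cliques and $\langle X\rangle$. So the order $\preceq$ captures everything that the axioms allow us to infer from an example of a community.

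\begin{proposition}
Deciding whether $Y\preceq X$ takes polynomial time if $\CRM\notin R$. It is {\sf NP}-complete if $\CRM\in R$, and the hardness holds for admissible $X$ and $Y$.
\end{proposition}
\begin{proof}
For a given $\phi$, condition (b) amounts to at most two bipartite matching problems, so the problem is in {\sf NP}. If $\phi\tau=\rho$, then $\phi$ is determined by the image of a single member $s$, because it must carry the order $\tau_s$ to $\rho_{\phi(s)}$. Hence only $k$ bijections need to be tried when $\CRM\notin R$.

Now let $\CRM\in R$. To a graph on $k\ge4$ vertices, associate a configuration with a unanimous internal profile whose types are the indicator vectors of the edges. Replacing two or more members requires a coordinate that is at least $2$. For $k-1$ members to replace one member requires a type with $k-1\ge3$ non-zero coordinates. So the configuration is admissible. Let $X$ come from a given graph and $Y=(T,\tau,N)$ from the $k$-cycle. The multiset $N\srt$ contains the all-ones vector, so the second alternative in (b) fails. Therefore $Y\preceq X$ if and only if the graph has a Hamiltonian cycle, which is {\sf NP}-hard to decide \cite{Karp}.
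\end{proof}

\section{Remarks}

\subsubsection*{Other Axiom Systems}

Axioms {\sf GS} and {\sf SA} enter Theorem~\ref{thm:main} only through admissibility. If all configurations are declared admissible and the product starts at $k=1$, the same proof classifies the rules that satisfy the remaining axioms. This describes the second lattice of \cite[Theorem 6]{BCMT14}. The rules of the stronger system of \cite{Zeng} satisfy the six axioms, so they too have finite sets of obstructions and templates at each size.

\subsubsection*{Structures and Algorithms}

The product decomposition shows that the axioms impose no relation between communities of different sizes. A system meant to single out a few natural rules will need an axiom that does, for instance one about duplicating a member. It would be interesting to know whether such an axiom can make a single finite obstruction set suffice for all sizes. We also do not know the lower-order terms in Theorem~\ref{thm:length}, or whether the constant $1/4$ in Theorem~\ref{thm:complexity} can be improved.

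\end{document}
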